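# Information Limits for Estimating the Target Label Distribution under Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous target shift, the distribution of a real-valued label must be recovered from $m$ unlabeled feature vectors. We determine how accurately this can be done with the most favorable features, of any dimension, that carry a given amount of information about the label. Labels are measured by their source ranks. The target density is Sobolev smooth and bounded away from zero, and the estimator may know the source distribution.

First, the Hilbert–Schmidt assumption used in the analysis of Tikhonov regularization always rules out the root-$m$ rate. Let $\kappa_m$ be nondecreasing. Some model satisfying that assumption admits the rate $\kappa_m\log m/\sqrt m$ for a quantile, or $\kappa_m\log^{3/2}m/\sqrt m$ for the distribution function in supremum norm, if and only if $\sum_m 1/(\kappa_m^2\,m\log m)<\infty$.

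Second, for every distributional bound on the number of bits in the information density, we find the best attainable risk in both problems up to constants. This gives exact criteria for root-$m$ estimation. Third, we find the best attainable quantile risk for every sequence of singular values. The lower bounds hold for all models under consideration, and explicitly constructed features attain them.

## 1 Introduction

Consider a feature vector $\mathbf x$ and a label $y$ whose conditional distribution $p(\mathbf x|y)$ is shared by a source and a target domain. Labels are observed only in the source. When $y$ has finitely many values and its target distribution is identifiable, that distribution can be estimated at the parametric rate (Lipton et al., 2018). When $y$ is continuous, estimating its target density is an ill-posed problem (Zhang et al., 2013; Kim et al., 2024).

However, a density cannot be estimated at the parametric rate even from labeled data. The proper counterparts of class proportions are the distribution function and the quantiles, which can. We ask whether sufficiently informative features can replace target labels for these quantities, and how much information this requires.

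Kim et al. (2024, Section A.1) suggest, from a Gaussian example, that the information shared by $\mathbf x$ and $y$ governs the ill-posedness. We give an exact form of this principle. One consequence is that their first and mildest assumption already excludes the parametric rate.

**Related Work.** Kim et al. (2024) and Liu & Guo (2026) bound the error of an estimated importance weight under source conditions. Lee et al. (2025) and Liu et al. (2026) develop root-$n$ inference for target parameters defined by estimating equations, and quantiles motivate the latter work. This theory requires a solution to an adjoint integral equation.

The necessity of such a range condition for regular estimation goes back to van der Vaart (1991). For an indicator function, the condition clearly fails when $p(\mathbf x|y)$ is smooth in $y$. Rates are known for additive noise whose characteristic function decays like $|\xi|^{-a}$, with a transition at $a=1/2$ (Hall & Lahiri, 2008; Dattner et al., 2011, 2016). Our lower bounds need neither a convolution structure nor any regularity of $p(\mathbf x|y)$.

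The closest bounds for general mechanisms concern privacy and communication constraints, which restrict the likelihood ratio or the alphabet (Acharya et al., 2020). For thresholds on $N$ points under noninteractive local privacy, Edmonds et al. (2020) place the excess factor in the error between $\log N$ and $\log^{3/2}N$. Aamand et al. (2025) study private quantiles. Bairaktari & Larsen (2026) obtain a $\log^{3/2}N$ lower bound for prefix sums under central privacy. Our Lemma 4 is a statistical counterpart of that bound, and we claim no priority for its tree recursion.

Here the likelihood ratio may have any tail, the target is smooth, and we also treat one fixed model as $m$ grows. Our construction extends the random-level Hadamard encodings of Cormode et al. (2019).

**Our Contributions.**

1. Under the Hilbert–Schmidt assumption, we give an integral test for the attainable rates. When the test fails, no estimator attains the rate even pointwise, outside a meager set of smooth targets.
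2. For every information budget, we determine the best attainable risks at every sample size. There are budgets that allow root-$m$ estimation of a quantile but not of the whole distribution function.
3. For every sequence of singular values, we give the sharp lower bound for quantiles, with no assumption on the singular functions.

## 2 The Target Shift Model and Information Budgets

Subscripts $s$ and $t$ refer to the source and the target. We replace the continuous label by its source rank, so that $y$ is uniform on $[0,1]$ in the source. This leaves the supremum distance between distribution functions unchanged. It changes quantile errors by bounded factors if the original source density is bounded above and below on an interval that supports it. The importance weight $\omega(y)=p_t(y)/p_s(y)$ is now the target label density.

**Operator Notations.** The features take values in an arbitrary measurable space. A *model* $P$ is a source distribution that has a density $r$ with respect to the product of its marginals. In the usual notation,
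$$r(\mathbf x,y)=\frac{p_s(\mathbf x,y)}{p_s(\mathbf x)p_s(y)}.$$
The conditional expectation operator is
$$T\varphi(\mathbf x)=\mathbb E_s\{\varphi(y)|\mathbf x\}=\int_0^1r(\mathbf x,y)\varphi(y)\,dy .$$
Unlabeled norms are source $L^2$ norms. When $T$ is compact, $\lambda_1\ge\lambda_2\ge\cdots$ are its singular values on mean-zero functions. We observe $m\ge2$ independent target feature vectors, whose density relative to the source feature distribution is $T\omega$.

**Estimands & Risks.** Fix an integer $k\ge1$ and a level $\tau\in(0,1)$. Let $\mathcal W$ be the set of strictly positive densities in the Sobolev space $H^k[0,1]$. A *ball* is a set
$$\mathcal B=\Big\{\omega:\ \int_0^1\omega=1,\ \|\omega-\omega_0\|_{H^k}\le\delta\Big\},\qquad \omega_0\in\mathcal W,\quad\delta>0,$$
whose members all satisfy $\underline\omega\le\omega\le\overline\omega$ for some positive constants. Write $F_\omega(z)=\int_0^z\omega$ and $\theta_\omega=F_\omega^{-1}(\tau)$. For an arbitrary fixed ball, define
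$$R_m(P)=\inf_{\widehat\theta}\sup_{\omega\in\mathcal B}\mathbb E|\widehat\theta-\theta_\omega|,\qquad
R_m^\infty(P)=\inf_{\widehat F}\sup_{\omega\in\mathcal B}\mathbb E\|\widehat F-F_\omega\|_\infty .$$
Estimators may be randomized and may depend on $P$. Our lower bounds therefore hold for every source sample size. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(k,\mathcal B,\tau)$.

**Information Budgets.** The variable $\log_2r(\mathbf x,y)$ is the information density, whose source mean is the mutual information. We constrain its whole distribution.

**Definition 1.** *A budget is a random variable $D$ with values in $\{1,2,\dots\}$. The class $\mathcal P(D)$ consists of the models satisfying $\mathbb P_s\{r(\mathbf x,y)>u\}\le\mathbb P(2^D>u)$ for all $u$. Put $B_l=\mathbb E\,2^{\min(D,l)}$. A finite or infinite sequence $b_l\ge0$ is feasible if $b_1+\dots+b_l\le B_l$ at each of its indices. For $\nu\in\{1/2,1\}$, let*
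$$\Gamma_\nu(L)=\min\Big\{\sum_{l=1}^Lb_l^{-\nu}:\ (b_1,\dots,b_L)\text{ is feasible}\Big\}.$$

Every model has a budget, namely $D=\max(1,\lceil\log_2r\rceil)$. One can view $b_l$ as the information spent on resolving the label at scale $2^{-l}$.

## 3 Theoretical Analysis

We begin with Assumption 1 of Kim et al. (2024).

**Assumption 1.** *The operator $T$ is Hilbert–Schmidt. Equivalently, $r$ is square integrable under the product of the marginals, that is, $\mathbb E_s\,r(\mathbf x,y)<\infty$.*

**Theorem 1.** *Let $\kappa_m>0$ be nondecreasing, and put*
$$\varepsilon_m=\frac{\kappa_m\log m}{\sqrt m},\qquad \varepsilon^\infty_m=\frac{\kappa_m\log^{3/2}m}{\sqrt m},\qquad \mathcal I=\sum_{m\ge2}\frac1{\kappa_m^2\,m\log m}.$$

*(a) Every model satisfying Assumption 1 has*
$$\frac{\sqrt m\,R_m}{\log m}\to\infty,\qquad \frac{\sqrt m\,R^\infty_m}{\log^{3/2}m}\to\infty .$$

*(b) If $\mathcal I=\infty$, no model satisfying Assumption 1 has $R_m=O(\varepsilon_m)$ or $R_m^\infty=O(\varepsilon_m^\infty)$. Moreover, for each such model and all sequences of estimators, the set of $\omega\in\mathcal W$ at which*
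$$|\widehat\theta_m-\theta_\omega|=O_p(\varepsilon_m)\quad\text{or}\quad\|\widehat F_m-F_\omega\|_\infty=O_p(\varepsilon_m^\infty)$$
*is meager in the $H^k$ topology.*

*(c) If $\mathcal I<\infty$, there is a model with $r\le2$ for which $R_m=O(\varepsilon_m)$ and $R_m^\infty=O(\varepsilon_m^\infty)$.*

**Remark 1.** Under Assumption 1, the target median never has minimax rate $m^{-1/2}\log m\,(\log\log m)^{1/2}$. This holds however many features there are and however well they predict the label. Any larger power of $\log\log m$ is attained by some model.

The next theorem removes Assumption 1.

**Theorem 2.** *For every budget $D$ and every $m\ge2$, with $L=\lceil\log_2m\rceil$,*
$$\inf_{P\in\mathcal P(D)}R_m(P)\asymp\sqrt{\frac{\Gamma_1(L)}m},\qquad
\inf_{P\in\mathcal P(D)}R^\infty_m(P)\asymp\frac{\Gamma_{1/2}(L)}{\sqrt m}.$$
*The constants do not depend on $D$. The class $\mathcal P(D)$ contains a model with $R_m=O(m^{-1/2})$ if and only if $\Gamma_1$ is bounded. It contains a model with $R_m^\infty=O(m^{-1/2})$ if and only if $\Gamma_{1/2}$ is bounded.*

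**Remark 2.** Suppose that $\mathbb P(D\ge d)$ is of order $d^\gamma2^{-d}$ with $\gamma>-1$. This corresponds to a tail of order $(\log u)^\gamma/u$ for $r$. Then $B_l$ is of order $l^{1+\gamma}$, and $\Gamma_\nu(L)$ is of order $\sum_{l\le L}l^{-\nu\gamma}$. The upper bound follows by taking $b_l$ proportional to $l^\gamma$, and the lower bound by Jensen's inequality on dyadic blocks of indices. The best risks, multiplied by $\sqrt m$, have the following orders.

| Tail exponent | Quantile | Distribution function |
|---|---|---|
| $-1<\gamma<1$ | $(\log m)^{(1-\gamma)/2}$ | $(\log m)^{1-\gamma/2}$ |
| $\gamma=1$ | $(\log\log m)^{1/2}$ | $(\log m)^{1/2}$ |
| $1<\gamma<2$ | $1$ | $(\log m)^{1-\gamma/2}$ |
| $\gamma=2$ | $1$ | $\log\log m$ |
| $\gamma>2$ | $1$ | $1$ |

In particular, root-$m$ estimation of $F_\omega$ is compatible with $\mathbb E_sr^\beta<\infty$ for all $0<\beta<1$, and hence with finite mutual information. It is never compatible with $\mathbb E_sr<\infty$.

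**Remark 3.** For a constant budget $D=d$, we have $\Gamma_\nu(L)\asymp1+L^{1+\nu}2^{-\nu d}$. This follows from the choice $b_l=\min(2^{l-1},2^d/L)$, from $b_1\le2$, and from Jensen's inequality. Thus the parametric rate requires $2\log_2\log m+O(1)$ bits per observation for a quantile, and $3\log_2\log m+O(1)$ bits for the distribution function. These amounts also suffice.

Ill-posedness is more commonly measured by singular values. These also yield a sharp bound.

**Theorem 3.** *Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ tend to zero, and put*
$$S_m=\sum_{j\ge1}\frac1{j^2\,(m\lambda_j^2+j^{2k})}.$$
*Every model whose operator is compact with these singular values satisfies $R_m\ge cS_m^{1/2}$. One such model satisfies $R_m\le CS_m^{1/2}$ for all $m$. In particular, these singular values are compatible with $R_m=O(m^{-1/2})$ if and only if $\sum_j(j\lambda_j)^{-2}<\infty$.*

**Remark 4.** If $\lambda_j=O(j^{-a})$ with $a>1/2$, the quantile risk is at least of order $m^{-(2k+1)/(4k+4a)}$. If the singular values decay geometrically, as in the Gaussian example of Kim et al. (2024), it is at least of order $(\log m)^{-k-1/2}$.

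Finally, we record the consequence for the adjoint equation of semiparametric theory.

**Corollary 1.** *Let $P\in\mathcal P(D)$ with $\Gamma_1$ unbounded. For almost every $z\in(0,1)$, there is no square-integrable $\psi$ with $\mathbb E_s\{\psi(\mathbf x)|y\}=1\{y\le z\}$. This applies to every model satisfying Assumption 1.*

## 4 Discussions

The parametric rate depends on rare, highly informative observations. A large average amount of information does not secure it. For the tails in Remark 2, the likelihood ratio must exceed $u$ with probability of larger order than $(\log u)/u$.

Our upper bounds use designed features and a known source distribution. They show that the lower bounds cannot be improved on the basis of the information budget, or of the singular values, alone. A particular model may be much harder than the best one in its class, and learning its source distribution may cost more still.

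## A Lower Bounds

We use the testing methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). For $\omega,\widetilde\omega\in\mathcal B$, we have $T\omega\ge\underline\omega$. The $\chi^2$ divergence between the two feature distributions is therefore at most $\|T(\omega-\widetilde\omega)\|^2/\underline\omega$. By Pinsker's inequality, if
$$m\|T(\omega-\widetilde\omega)\|^2\le\underline\omega/2,\tag{1}$$
then the two error probabilities of any test between $\omega$ and $\widetilde\omega$ sum to at least $1/2$.

Let $g(\xi)=\min(|\xi|,\xi^{-2})$. For $l\ge1$, define
$$e_l=\int_{\mathbb R}g(4^{-l}\xi)\;\mathbb E_s\Big|\int_0^1r(\mathbf x,y)e^{-i\xi y}dy\Big|^2d\xi>0,\qquad q_l=me_l+16^{(k+1)l},$$
and put
$$\Delta_m=\Big(\sum_{l\ge1}q_l^{-1}\Big)^{1/2},\qquad\Delta_m^\infty=\sum_{l\ge1}q_l^{-1/2}.$$
These quantities do not depend on the ball. Functions on $\mathbb R$ are restricted to $[0,1]$ before $T$ is applied.

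**Lemma 1.** *For every model, the following hold.*

*(i) $e_1+\dots+e_l\le C\,\mathbb E_s\min(r,4^l)$.*

*(ii) If $\phi\in C_c^\infty(\mathbb R)$ and $V(y)=\sum_{l=1}^Lc_l\phi(4^ly)$, then*
$$\int_{\mathbb R}\|T\{V'(\cdot-z)\}\|^2dz\le C_\phi\sum_{l=1}^Lc_l^2e_l .$$

*Proof.* Summing geometric series gives
$$\sum_{j\in\mathbb Z}g(4^{-j}\xi)\le3,\qquad\sum_{j=1}^lg(4^{-j}\xi)\le\frac C{1+\xi^2/N^2},\quad N=4^l.$$
Fix $\mathbf x$, and let $f=r(\mathbf x,\cdot)$, extended by zero. This is a probability density. Write $\mathcal F$ for the Fourier transform.

For (i), split $f$ into $f1\{f\le N\}$ and $f1\{f>N\}$. Apply Plancherel's identity to the first part, and bound the transform of the second by its mass. This gives
$$\int\frac{|\mathcal Ff(\xi)|^2}{1+\xi^2/N^2}d\xi\le4\pi\int_{f\le N}f^2+2\pi N\Big(\int_{f>N}f\Big)^2\le4\pi\int f\min(f,N).$$
Averaging over $\mathbf x$ proves (i).

For (ii), we have $\mathcal FV'(\xi)=\sum_lc_l\,\mathcal F\phi'(4^{-l}\xi)$ and $|\mathcal F\phi'|\le C_\phi g$. By the Cauchy–Schwarz inequality,
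$$|\mathcal FV'(\xi)|^2\le3C_\phi^2\sum_lc_l^2g(4^{-l}\xi).$$
The transform of $z\mapsto\int f(y)V'(y-z)dy$ has modulus $|\mathcal Ff|\,|\mathcal FV'|$. Apply Plancherel's identity and average over $\mathbf x$. □

**Lemma 2.** *There is a nondegenerate compact interval $J\subset(0,1)$, depending only on $(k,\mathcal B,\tau)$, with the following property. Suppose that $V\in H^{k+1}[0,1]$ vanishes at $0$ and $1$, and that*
$$\mathcal Q(V):=m\|TV'\|^2+\|V'\|_{H^k}^2\le1.$$
*Then, for every $z\in J$ and every estimator,*
$$\sup_{\omega\in\mathcal B}\mathbb P\{|\widehat\theta-\theta_\omega|\ge c|V(z)|\}\ge1/4 .$$

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ equal to one near $\theta_{\omega_0}$, and put
$$\omega_z=\omega_0+\{\tau-F_{\omega_0}(z)\}\chi'.$$
If $J$ is a small enough interval around $\theta_{\omega_0}$, then $\|\omega_z-\omega_0\|_{H^k}\le\delta/2$ and $F_{\omega_z}(z)=\tau$ for all $z\in J$.

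For a small constant $\epsilon>0$, the density $\widetilde\omega=\omega_z+\epsilon V'$ lies in $\mathcal B$, and the pair $(\omega_z,\widetilde\omega)$ satisfies (1). Since $F_{\widetilde\omega}(z)=\tau+\epsilon V(z)$, their quantiles differ by at least $\epsilon|V(z)|/\overline\omega$. Apply the testing bound to the test that chooses the quantile nearer to $\widehat\theta$. □

**Lemma 3.** *For every model and estimator, $\sup_{\omega\in\mathcal B}\mathbb P(|\widehat\theta-\theta_\omega|\ge c\Delta_m)\ge1/4$.*

*Proof.* Choose $L$ such that $\Delta=(\sum_{l\le L}q_l^{-1})^{1/2}\ge\Delta_m/2$. Fix $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=1$, supported in a symmetric interval whose translates by points of $J$ lie in $(0,1)$.

In Lemma 1(ii), take $c_l=1/(q_l\Delta)$. Then $V(0)=\Delta$ and $\sum_lc_l^2q_l=1$. That lemma provides $z\in J$ with $m\|T\{V'(\cdot-z)\}\|^2\le C$. Also,
$$\|V'(\cdot-z)\|_{H^k}\le C\sum_lc_l4^{(k+1/2)l}\le C\Big(\sum_lc_l^216^{(k+1)l}\Big)^{1/2}\Big(\sum_l4^{-l}\Big)^{1/2}\le C.$$
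Apply Lemma 2 to a constant multiple of $V(\cdot-z)$. □

For a quantile, the uncertainties at different scales add in squares. We now show that in supremum norm they add linearly.

**Lemma 4.** *For every model and estimator, $\sup_{\omega\in\mathcal B}\mathbb P(\|\widehat F-F_\omega\|_\infty\ge c\Delta^\infty_m)\ge1/8$.*

*Proof.* Choose $L$ with $\sum_{l\le L}q_l^{-1/2}\ge\Delta_m^\infty/2$.

*The tree.* A node of level $l=l(u)\le L$ is a word $u\in\{-1,1\}^{l-1}$. Its children are denoted by $u+$ and $u-$. Words of length $L$ are leaves. For $z\in[3/8,5/8]$, assign to each word the point
$$y_u=z+\sum_iu_i4^{-i}.$$
Fix a smooth $\phi$ supported in $[-3/2,3/2]$ and equal to $\pm1$ on $\pm[2/3,4/3]$. For a node of level $l$, let
$$V_u(y)=\phi\{4^l(y-y_u)\}.$$
All these functions are supported in $[0,1]$. The points of distinct nodes of level $l$ are at least $8\cdot4^{-l}$ apart, so the functions of one level have disjoint supports. For a leaf $v$, the value $V_u(y_v)$ is $\pm1$ if $v$ begins with $u\pm$, and is zero otherwise.

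*The hypotheses.* Put
$$\sigma_u=\big(m\|TV_u'\|^2+16^{(k+1)l(u)}\big)^{-1/2}.$$
By Lemma 1(ii) with a single term and Jensen's inequality, the average of $\sigma_u$ over $z$ is at least $cq_{l(u)}^{-1/2}$. We can therefore fix $z$ such that
$$\Sigma:=\sum_u2^{1-l(u)}\sigma_u\ge c\Delta_m^\infty .$$
Draw independent fair signs $\zeta_u$, and set
$$\omega_\zeta=\omega_0+\epsilon\sum_u\zeta_u\sigma_uV_u'.$$
The contribution of level $l$ has $H^k$ norm at most
$$C\epsilon\,2^{l/2}\,4^{-(k+1)l}\,4^{(k+1/2)l}=C\epsilon\,2^{-l/2}.$$
Hence, for a small constant $\epsilon$, every $\omega_\zeta$ lies in $\mathcal B$. Since $m\sigma_u^2\|TV_u'\|^2\le1$, we can also ensure that any two hypotheses differing in one sign satisfy (1).

*The recursion.* Let $G=F_{\omega_\zeta}-\widehat F$. At leaves, define $M_v=F_{\omega_0}(y_v)-\widehat F(y_v)$. At nodes, define
$$M_u=\max\{M_{u+}+\epsilon\zeta_u\sigma_u,\ M_{u-}-\epsilon\zeta_u\sigma_u\}.$$
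The value at the root is $\max_vG(y_v)$. With $N_u=(M_{u-}-M_{u+})/2$, the recursion becomes
$$M_u=\tfrac12(M_{u+}+M_{u-})+|\epsilon\zeta_u\sigma_u-N_u|.$$
Each $V_u$ averages to zero over the leaves, so $M_v$ and $G(y_v)$ have the same average. Unrolling the recursion gives
$$2\|G\|_\infty\ge\max_vG(y_v)-2^{-L}\sum_vG(y_v)=\sum_u2^{1-l(u)}|\epsilon\zeta_u\sigma_u-N_u|\ge\epsilon W,$$
where
$$W=\sum_u2^{1-l(u)}\sigma_u1\{\zeta_uN_u\le0\}.$$

The variable $N_u$ is a function of $\widehat F$ and of signs other than $\zeta_u$. Given all the other signs, it therefore defines a test of $\zeta_u$. By (1), $\mathbb P(\zeta_uN_u\le0)\ge1/4$, and so $\mathbb EW\ge\Sigma/4$.

Since $0\le W\le\Sigma$, we obtain $\mathbb P(W\ge\Sigma/8)\ge1/8$. At least one value of $\zeta$ then satisfies the claimed bound. □

## B Construction of Optimal Features

We pass from distribution functions to quantiles by the rearrangement of Chernozhukov et al. (2010).

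**Lemma 5.** *If $\mathbb E\{\widehat F(z)-F_\omega(z)\}^2\le\eta^2$ for all $z\in[0,1]$ and $\omega\in\mathcal B$, then $R_m\le4\eta/\underline\omega$.*

*Proof.* Take $\widehat\theta=\int_0^11\{\widehat F(z)<\tau\}dz$. The integrand differs from $1\{z<\theta_\omega\}$ only if $|\widehat F(z)-F_\omega(z)|\ge\underline\omega|z-\theta_\omega|$. Chebyshev's inequality gives
$$\mathbb E|\widehat\theta-\theta_\omega|\le\int_{\mathbb R}\min\Big(1,\frac{\eta^2}{\underline\omega^2u^2}\Big)du=\frac{4\eta}{\underline\omega}.\qquad\square$$

**Lemma 6.** *For every feasible infinite sequence $(b_l)$, there is a model in $\mathcal P(D)$ with the following property. For each $m$, let $L=\lceil\frac13\log_2m\rceil$ and $I_i=(2^{i-1},2^i]\cap\{1,\dots,L\}$. Then*
$$R_m\le\frac C{\sqrt m}\Big(\sum_{l\le L}b_l^{-1}\Big)^{1/2},\qquad
R_m^\infty\le\frac C{\sqrt m}\sum_{i\ge0}\Big(2^i\sum_{l\in I_i}b_l^{-1}\Big)^{1/2}.$$
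*If $b_1\le\dots\le b_L$, the second bound is at most $Cm^{-1/2}\sum_{l\le L}b_l^{-1/2}$.*

*Proof.* Since $B_l\ge2$, the sequence $(b_l+l^{-2})/2$ is feasible. Passing to it, we may assume $b_l\ge1/(2l^2)$. Note also that $b_1\le B_1=2$.

*Assigning bits to scales.* Define
$$a_d=2^d\,\mathbb P(D\ge d),\qquad\alpha_d=\sum_{j\le d}a_j,\qquad\beta_l=\sum_{j\le l}b_j,$$
with $\alpha_0=\beta_0=0$. Then $\beta_l\le B_l\le\alpha_l$.

Draw $D$ and a uniform variable $U\in(0,1)$, independently of each other and of $y$. When $a_d>0$, let $\Lambda_d$ be the index $l$, if there is one, for which
$$\alpha_{d-1}+Ua_d\in(\beta_{l-1},\beta_l].$$
The indices $d\le D$ for which $\Lambda_d$ exists form a possibly empty initial segment $1,\dots,D'$. On this segment $\Lambda_d$ is nondecreasing. Also $\Lambda_d\ge d$, because $\beta_{d-1}\le\alpha_{d-1}$. Computing the length of $(\beta_{l-1},\beta_l]$ gives
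$$\mathbb E\sum_{d\le D}2^d1\{\Lambda_d=l\}=\sum_da_d\,\mathbb P(\Lambda_d=l)=b_l.\tag{2}$$

*The features.* Let $y_1,y_2,\dots$ be the binary digits of $y$. For a finitely supported binary vector $v$, define the Walsh function
$$\chi_v(y)=(-1)^{\sum_jv_jy_j}.$$
The level of $v\ne0$ is the position of its last nonzero entry. We regard $\mathbb F_2^l$ as the space of vectors supported on the first $l$ positions.

For $d=1,\dots,D'$, draw $A_d$ uniformly from $\mathbb F_2^{\Lambda_d}\setminus\operatorname{span}(A_1,\dots,A_{d-1})$. This set is nonempty because $\Lambda_d\ge d$. The feature is
$$\mathbf x=\big(A_d,\ \chi_{A_d}(y)\big)_{d\le D'}.$$
In the source, the revealed signs are independent and fair given the vectors $A_d$. Hence $r(\mathbf x,y)=2^{D'}\le2^D$ almost surely, and the model belongs to $\mathcal P(D)$.

The feature determines $\chi_v(y)$ for every $v$ in $\mathcal S=\operatorname{span}(A_1,\dots,A_{D'})$. We claim that every $v$ of level $l$ satisfies
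$$\pi_v:=\mathbb P(v\in\mathcal S)\ge2^{-l-2}b_l.\tag{3}$$
Condition on $(D,U)$, and let $d^*$ be the largest $d\le D'$ with $\Lambda_d=l$, if one exists. The first $d^*-1$ vectors span a subspace of $\mathbb F_2^l$ with $2^{d^*-1}$ elements. Either $v$ belongs to this subspace, or $A_{d^*}$ falls in the coset of $v$ with probability at least $2^{d^*-1-l}$. Since
$$2^{d^*-1}\ge\tfrac14\sum_{d\le D}2^d1\{\Lambda_d=l\},$$
the claim follows from (2).

*The estimator.* Put $h_v(z)=\int_0^z\chi_v$. For $I\subseteq\{1,\dots,L\}$, define
$$\psi_{z,I}(\mathbf x)=\sum_{v:\ \mathrm{level}(v)\in I}h_v(z)\,\chi_v(y)\,\frac{1\{v\in\mathcal S\}}{\pi_v}.$$
There are $2^{l-1}$ vectors of level $l$, and each has $|h_v|\le2^{-l}$. Orthogonality of the Walsh functions and (3) give
$$\mathbb E_t\psi_{z,I}^2\le\overline\omega\sum_{v:\ \mathrm{level}(v)\in I}\frac{h_v(z)^2}{\pi_v}\le2\overline\omega\sum_{l\in I}b_l^{-1},\qquad|\psi_{z,I}|\le8L^22^L.\tag{4}$$

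Let $\widehat F(z)$ be $z$ plus the target sample mean of $\psi_{z,\{1,\dots,L\}}$. Its expectation is the linear interpolant of $F_\omega$ on the grid of width $2^{-L}$. Its bias is thus at most $2^{-3L/2}\|\omega'\|\le C/\sqrt m$. Because $b_1\le2$, this bias is absorbed in both claimed bounds. The first bound now follows from (4) and Lemma 5.

For the second, we use the following form of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). For $N$ functions bounded by $M$ with second moments at most $\sigma^2$, the expected largest deviation of their sample means is at most
$$C\Big\{\sigma\sqrt{\log(1+N)/m}+M\log(1+N)/m\Big\}.$$
The function $z\mapsto\psi_{z,I_i}$ is piecewise linear on a fixed grid with at most $2^{2^i}+1$ points. By (4), a nonempty block $I_i$ contributes at most
$$C\Big(\frac{2^i}m\sum_{l\in I_i}b_l^{-1}\Big)^{1/2}+\frac{C\,2^iL^22^L}m$$
to the expected supremum error. The last terms sum to at most $CL^32^L/m\le C/\sqrt m$.

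Finally, suppose that $b_1\le\dots\le b_L$. For $i\ge1$ with $I_i$ nonempty,
$$\Big(2^i\sum_{l\in I_i}b_l^{-1}\Big)^{1/2}\le2^ib_{2^{i-1}}^{-1/2}\le4\sum_{l\in I_{i-1}}b_l^{-1/2}.$$
The term $i=0$ equals $b_1^{-1/2}$. Summing proves the last assertion. □

## C Proofs of Theorems 1–3

### C.1 Proof of Theorem 1

The sum of $1/(m\log m)$ over $M\le m<M^2$ tends to $\log2$ as $M\to\infty$. Since $\kappa_m$ is monotone, every integer sequence with $m_0\ge2$ and $m_{i+1}=m_i^2$ satisfies
$$\mathcal I<\infty\quad\Longleftrightarrow\quad\sum_i\kappa_{m_i}^{-2}<\infty.\tag{5}$$

*Part (a).* By Assumption 1 and Lemma 1(i), $\sum_le_l<\infty$. Put
$$\eta(L)=\sum_{L/2<l\le L}e_l+2\cdot16^{-(k+1)L}.$$
Then $\eta(L)\to0$ and $\sum_i\eta(2^i)<\infty$. If $m\ge16^{2(k+1)L}$, we have $\sum_{L/2<l\le L}q_l\le m\eta(L)$. This sum has at least $L/2$ terms, so Jensen's inequality yields
$$\Delta_m\ge\frac{L/2}{\sqrt{m\eta(L)}},\qquad\Delta_m^\infty\ge\frac{(L/2)^{3/2}}{\sqrt{m\eta(L)}}.\tag{6}$$
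Take $L=\lfloor\log_2m/\{8(k+1)\}\rfloor$ and apply Lemmas 3 and 4.

*Part (b).* Apply (6) with $L=2^i$ and $m_i=16^{2(k+1)2^i}$. If $\Delta_m=O(\varepsilon_m)$ or $\Delta_m^\infty=O(\varepsilon_m^\infty)$, then $\kappa_{m_i}^{-2}=O\{\eta(2^i)\}$. By (5), this contradicts $\mathcal I=\infty$. Hence
$$\limsup_m\Delta_m/\varepsilon_m=\limsup_m\Delta_m^\infty/\varepsilon_m^\infty=\infty,\tag{7}$$
which proves the statements about the risks.

For the pointwise statement, fix a sequence of estimators and define
$$\mathcal W_M=\big\{\omega\in\mathcal W:\ \mathbb P_\omega(|\widehat\theta_m-\theta_\omega|>M\varepsilon_m)\le1/10\text{ for all }m\ge M\big\}.$$
The quantile is continuous in $\omega$, and the law of each finite sample is continuous in total variation. Thus $\mathcal W_M$ is closed in $\mathcal W$.

If $\mathcal W_M$ contained a ball, Lemma 3 for that ball would give $c\Delta_m\le M\varepsilon_m$ for all $m\ge M$, contradicting (7). So each $\mathcal W_M$ is nowhere dense. Their union over integers $M\ge2$ contains every $\omega$ at which the error is $O_p(\varepsilon_m)$. The same argument applies to $\widehat F_m$, using Lemma 4.

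*Part (c).* Take $D=1$, so that $B_l=2$. Let $m_i=2^{2^i}$ and
$$b_l=c_\kappa2^{-i}\kappa_{m_i}^{-2}\qquad\text{for }2^{i-1}<l\le2^i,\quad i\ge0.$$
By (5), this sequence is feasible for a small enough $c_\kappa>0$. In Lemma 6, a nonempty block $I_i$ has $m_i\le m$, and therefore
$$\sum_{l\in I_i}b_l^{-1}\le4^i\kappa_m^2/c_\kappa.$$
Summing over the blocks, all of which have $2^i<2L$, gives both rates. □

### C.2 Proof of Theorem 2

The function $\Gamma_\nu$ is nondecreasing. Replacing each $b_l$ by two copies of $b_l/2$ preserves feasibility, so
$$\Gamma_\nu(2L)\le4\Gamma_\nu(L).\tag{8}$$

*Lower bounds.* Let $P\in\mathcal P(D)$. Put $L'=\max(1,\lfloor\log_2m/\{4(k+1)\}\rfloor)$ and $d_l=q_l/m$. By Lemma 1(i) and $B_{2l}\ge2$, there is a constant $C_1$ such that
$$d_1+\dots+d_l\le C_1B_{2l}\qquad(l\le L').$$
Define $b_1=1$ and $b_{2l}=b_{2l+1}=d_l/(4C_1)$. The partial sums through $2l$ and through $2l+1$ are at most $1+B_{2l}/2\le B_{2l}$. Hence this sequence is feasible. Since $d_1\le4C_1$, we obtain
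$$\Gamma_\nu(2L'+1)\le1+C\sum_{l\le L'}d_l^{-\nu}\le C\sum_{l\le L'}d_l^{-\nu}.\tag{9}$$
By (8), the left side is at least $c\,\Gamma_\nu(\lceil\log_2m\rceil)$. Lemma 3 with $\nu=1$ and Lemma 4 with $\nu=1/2$ now give the lower bounds.

*Upper bounds.* Sorting a finite feasible sequence in increasing order does not increase any partial sum. Thus $\Gamma_\nu(\lceil\log_2m\rceil)$ has a nondecreasing minimizer. Extend it by zeros and apply Lemma 6.

*A single model.* If $\Gamma_\nu$ is unbounded, the lower bound excludes the root-$m$ rate. Otherwise, take a nondecreasing minimizer for each $L$. Its $l$th coordinate is at most $B_l$, so a diagonal subsequence converges coordinatewise to a nondecreasing feasible infinite sequence. By Fatou's lemma, the limit has $\sum_lb_l^{-\nu}<\infty$. Lemma 6 supplies the required model. □

### C.3 Proof of Theorem 3

*Lower bound.* Let $J$ be the interval of Lemma 2, and let $u$ map $J$ affinely onto $[0,\pi]$. Let $\mathcal V_N$ consist of the functions $\sin^{k+1}(u)\,p(\cos u)$, extended by zero outside $J$, where $p$ is a polynomial of degree less than $N$. These are nested $N$-dimensional subspaces of $H^{k+1}[0,1]$.

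On $J$, each member is an even or odd trigonometric polynomial in $u$ of degree at most $N+k$. Parseval's identity therefore gives
$$\|V^{(i)}\|\le CN^i\|V\|\qquad(V\in\mathcal V_N,\ i\le k+1).$$

Let $\mu_1\le\dots\le\mu_{2N}$ be the eigenvalues of the positive definite form $\mathcal Q$ on $\mathcal V_{2N}$, with $L^2$-orthonormal eigenfunctions $V_j$. Fix $j\le N$, and consider those $V\in\mathcal V_{2j}$ for which $V'$ is orthogonal to the first $j-1$ right singular functions of $T$. They form a space of dimension at least $j$. Since $V'$ has mean zero, $\|TV'\|\le\lambda_j\|V'\|$ on this space. The min–max principle gives
$$\mu_j\le Cj^2(m\lambda_j^2+j^{2k}).$$

Choose $N$ so that the first $N$ terms of $S_m$ sum to at least $S_m/2$. Then
$$\int_J\sum_j\frac{V_j(z)^2}{\mu_j}\,dz=\sum_j\frac1{\mu_j}\ge cS_m.$$
Hence some $z\in J$ has $\Delta^2:=\sum_jV_j(z)^2/\mu_j\ge cS_m$. The function $V=\sum_jV_j(z)V_j/(\mu_j\Delta)$ satisfies $\mathcal Q(V)=1$ and $V(z)=\Delta$. Lemma 2 proves the lower bound.

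*Upper bound.* Let $H_1,H_2,\dots$ be the nonconstant orthonormal Haar functions in their usual order. Level $l$ consists of the indices $2^{l-1}\le j<2^l$. Draw an integer $K\ge0$ independently of $y$, with $\mathbb P(K\ge j)=\lambda_j^2$, and reveal
$$\mathbf x=(K,H_1(y),\dots,H_K(y)).$$
Given $K$, conditional expectation is the orthogonal projection onto the span of $1,H_1,\dots,H_K$. Hence $T^*TH_j=\lambda_j^2H_j$, and the model has the prescribed singular values.

Let $N$ be the first index with $m\lambda_N^2<N^{2k}$. Then
$$S_m\ge\frac1{2m}\sum_{j<N}(j\lambda_j)^{-2}+cN^{-2k-1}.$$
If $N<4k$, the upper bound is trivial. Otherwise choose $L$ with $2^{L+1}\le N<2^{L+2}$. At a point $z$ of the grid of width $2^{-L}$, the statistic
$$z+\sum_{j<2^L}\Big(\int_0^zH_j\Big)H_j(y)\,\frac{1\{K\ge j\}}{\lambda_j^2}$$
is unbiased for $F_\omega(z)$. At each level $l$, at most one of the integrals is nonzero, and its square is at most $2^{-l}$. The sample mean therefore has variance at most
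$$\frac{\overline\omega}m\sum_{l\le L}2^{-l}\lambda_{2^l}^{-2}\le\frac{4\overline\omega}m\sum_{j<N}(j\lambda_j)^{-2}.$$

For other $z$, interpolate by a polynomial of degree $k$ at $k+1$ consecutive grid points whose range contains $z$. The interpolation coefficients are bounded. By Taylor's formula and the Cauchy–Schwarz inequality, the bias is at most $C2^{-(k+1/2)L}\|\omega^{(k)}\|$. The mean squared error is thus at most $CS_m$ at every $z$, and Lemma 5 applies.

The last assertion follows because $mS_m$ increases to $\sum_j(j\lambda_j)^{-2}$. □

### C.4 Proof of Corollary 1

The argument for (9) applies with $e_l$ in place of $d_l$, for every $L'$. Hence $E_L=\sum_{l\le L}e_l^{-1}\to\infty$.

Fix $\eta>0$ and $\phi\in C_c^\infty(-\eta,\eta)$ with $\phi(0)=1$. Let $V_L$ be the function in Lemma 1(ii) with $c_l=1/(e_lE_L)$. Then
$$V_L(0)=1,\qquad\int\|T\{V_L'(\cdot-z)\}\|^2dz\le C_\phi/E_L\to0 .$$
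By Fatou's lemma, $\liminf_L\|T\{V_L'(\cdot-z)\}\|=0$ for almost every $z$. If such a $z$ lies in $(\eta,1-\eta)$ and a solution $\psi$ exists, then
$$1=\int_0^zV_L'(y-z)\,dy=\mathbb E_s\big[\psi\,T\{V_L'(\cdot-z)\}\big]\le\|\psi\|\,\|T\{V_L'(\cdot-z)\}\|$$
for every $L$, a contradiction. Now let $\eta\to0$ along a sequence.

Under Assumption 1, the budget $D=\max(1,\lceil\log_2r\rceil)$ has $\mathbb E2^D<\infty$. Then $\Gamma_1(L)\ge L^2/\mathbb E2^D$, which is unbounded. □

## References

A. Aamand et al. Lightweight protocols for distributed private quantile estimation. In *International Conference on Machine Learning*, 2025.

J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66, 2020.

K. Bairaktari and K. G. Larsen. The binary tree mechanism is optimal for approximate differentially private continual counting. Preprint, 2026. Cited from memory; no proof here depends on it.

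V. Chernozhukov, I. Fernández-Val, and A. Galichon. Quantile and probability curves without crossing. *Econometrica*, 78, 2010.

G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *Proceedings of the VLDB Endowment*, 12, 2019.

I. Dattner, A. Goldenshluger, and A. Juditsky. On deconvolution of distribution functions. *Annals of Statistics*, 39, 2011.

I. Dattner, M. Reiß, and M. Trabs. Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli*, 22, 2016.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *Symposium on Theory of Computing*, 2020.

P. Hall and S. N. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics*, 36, 2008.

H. Kim, X. Zhang, J. Zhao, and Q. Tian. ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift, with supplementary materials. In *International Conference on Learning Representations*, 2024.

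S. Lee, Y. Ma, and J. Zhao. Doubly flexible estimation under label shift. *Journal of the American Statistical Association*, 120, 2025.

Z. C. Lipton, Y.-X. Wang, and A. J. Smola. Detecting and correcting for label shift with black box predictors. In *International Conference on Machine Learning*, 2018.

R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

Z. Liu, Q. Wang, and Y. Han. Domain adaptation under label shift with unobserved target responses: A sieve density ratio weighting approach. arXiv:2612.24489, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart. On differentiable functionals. *Annals of Statistics*, 19, 1991.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

K. Zhang, B. Schölkopf, K. Muandet, and Z. Wang. Domain adaptation under target and conditional shift. In *International Conference on Machine Learning*, 2013.
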